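# Sharp thresholds for computationally sufficient statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The sufficient statistics of an exponential family determine its parameters, but recovering the parameters from them can be NP-hard even when learning from full samples is easy. We ask how much more must be observed to make learning tractable. Earlier lower bounds stop at the sufficient statistics themselves. We determine the exact answer for polynomial energies of any degree $d\ge3$, and the answer up to a constant factor for Ising models. We show: (1) Learning a degree-$d$ energy from the joint laws of any $2d-3$ coordinates is NP-hard. (2) Moments involving $2d-2$ coordinates suffice at every temperature, through score matching. Thus no efficient estimator uses statistics of lower order than score matching does. (3) For Ising models of width $w$, learning from moments of order $cw$ is NP-hard for an absolute constant $c>0$. This matches the known upper bound of order $O(w)$.

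## 1 Introduction

Suppose that a distribution on $\mathbb R^n$ has density proportional to the exponential of a polynomial of degree $d$. Its moments of degree at most $d$ are sufficient statistics, so a statistician may record them and discard the data. An algorithm may not. Bresler, Gamarnik and Shah (2014) and Montanari (2015) showed, for discrete graphical models, that recovering the parameters from the sufficient statistics is NP-hard.

Efficient algorithms therefore look at more. Most of them read entire samples, which is not possible when only a few variables can be measured at once or only low-order tables are released. Jayakumar et al. (2026) studied the intermediate regime and showed that moments of order $O(w)$ are *computationally sufficient* for Ising models of width $w$. This leaves a basic question:

> What is the lowest order of statistics from which an exponential family can be learned in polynomial time?

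To our knowledge, no hardness result for these models was known at any order above that of the sufficient statistics. The earlier reductions call the learner on mean vectors chosen by an optimization routine, and they have no way to supply the matching higher moments.

We answer the question by building on Pabbaraju et al. (2023). They showed that polynomial energies can encode 3-SAT in narrow wells around the hypercube. They also showed that low-degree polynomials stay well conditioned under such distributions, so that score matching still succeeds. We find the exact order at which the second effect overcomes the first.

Fix $d\ge3$ and let $D=2\lceil d/2\rceil$. For $n,B\ge2$, let $\mathcal P_{n,d,B}$ consist of the densities
$$p_f(x)\propto\exp\Big(f(x)-\sum_{i=1}^n x_i^D\Big)$$
such that:

1. $f$ is a polynomial of degree at most $d$ with no constant term;
2. its coefficients are at most $B$ in absolute value;
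3. $\mathbb E\,x_i^{2dD}\le B^{2dD}$ for every $i$.

For odd $d$ this is the family of Pabbaraju et al., up to a polynomial change in $B$. For even $d$ the base measure can be absorbed into $f$. An *order-$r$ learner* sees $r$ coordinates of its choice from each sample.

**Theorem 1.1 (Informal, computational lower bound).** *Unless $\mathsf{RP}=\mathsf{NP}$, there is no polynomial-time learner of order $2d-3$ for $\mathcal P_{n,d,B}$. This remains true if the learner also sees the absolute values of all coordinates, and knows $f$ except for the sign of one coefficient.*

The difficulty is that a continuous variable moves within its well in response to the forces on it. These small movements reveal the coefficients acting on the variable. We arrange interactions on a hypergraph of large girth so that the movements caused by one coefficient are cancelled, to any prescribed order, by correlations among the signs. Detecting these correlations requires the product of two hyperedges, which involves at least $2d-2$ signs. A secret-shared SAT instance then decides which correlations are present.

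**Theorem 1.2 (Informal, efficiency of score matching).** *There is a learner of order $2d-2$ that estimates every coefficient to accuracy $\epsilon$ in time $(nB)^{O(d^2)}\operatorname{poly}(1/\epsilon)$. It uses only moments of degree at most $D+d-2$.*

This is essentially the positive result of Pabbaraju et al., and we include a short proof in the form we need. Together the two theorems place the threshold at exactly $2d-2$. For even $d$, the same threshold holds for the total degree of the moments. For quartic energies, moments up to degree four determine the model, moments up to degree five leave it NP-hard to find, and moments up to degree six make it easy.

In the discrete setting, no order works at all temperatures.

**Theorem 1.3 (Informal, Ising models).** *For every $k$, it is NP-hard to estimate the parameters of an $n$-spin Ising model of width at most $800k$ to constant accuracy, given all moments of order at most $k$ to accuracy $n^{-k}$.*

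The proof uses the same SAT encoding, with a ferromagnetic block in place of each well.

### 1.1 Discussion and related work

**Learning from sufficient statistics:** The reductions of Bresler, Gamarnik and Shah and of Montanari use the duality between estimation and approximate counting; see also Singh and Vishnoi (2014). Ours gives the learner data from an easily sampled phase, which dominates exactly when a formula is unsatisfiable. Bezáková et al. (2020) use a similar device for identity testing. Bogdanov, Mossel and Vadhan (2008) prove hardness for Markov random fields with hidden nodes. In our models every variable can be observed, and learning from full samples is easy. For Ising models of bounded width, the latter is due to Klivans and Meka (2017).

**Score matching:** The estimator is due to Hyvärinen (2005). Pabbaraju et al. bound its asymptotic sample complexity for polynomial energies, and Smedira et al. (2026) give finite-sample bounds. That it reads moments up to degree $2d-2$ is well known; see, for example, Iwasaki et al. (2026). Our contribution is that this order cannot be lowered by any efficient method. The hardness theorem of Pabbaraju et al. concerns evaluating the likelihood and sampling, and does not restrict general estimators.

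**Hiding a computation from local views:** Our encoding of SAT adapts the private circuits of Ishai, Sahai and Wagner (2003) and the parity constraints of Tseitin (1968). Broadbent and Grilo (2020) used local simulation to prove hardness of a quantum marginal problem. Using phases as logical bits is standard in the hardness of counting (Sly, 2010). The main new ingredient is Lemma 3.2.

## 2 Preliminaries

**Polynomial notation:** We write $\|q\|_1$ for the sum of the absolute values of the coefficients of $q$. For a set $S$, let $x^S=\prod_{i\in S}x_i$. We decompose $x=\lambda\sigma$ coordinatewise into magnitudes $\lambda\in\mathbb R_+^n$ and signs $\sigma\in\{\pm1\}^n$. For analytic functions of $\lambda$, we write $G\equiv_K H$ if their Taylor expansions at $\lambda=\mathbf 1$ agree through degree $K$.

**Definition 2.1 (Order-$r$ learner).** An order-$r$ learner adaptively chooses sets $T\subseteq[n]$ with $|T|\le r$. For each it receives $x_T$ from a fresh sample $x\sim p_f$. It is *efficient* if there is a constant $C$ such that, for every $p_f\in\mathcal P_{n,d,B}$ and $\epsilon\in(0,1]$, it runs in time $(nB/\epsilon)^C$ and estimates all coefficients of $f$ within $\epsilon$ with probability at least $2/3$.

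Moments of bounded degree in at most $r$ variables can be estimated to inverse-polynomial accuracy from such queries, provided their variances are polynomially bounded. This holds in our hard instances. The lower bound therefore also covers algorithms that are given these moments.

**Conventions:** Real numbers are handled to polynomially many bits. Our reductions are randomized, and we use the fact that $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{RP}=\mathsf{NP}$. In the hardness proofs, implied constants may depend on $d$, $k$ and $K$, and instances are assumed sufficiently large.

We use one result from matroid theory.

**Theorem 2.2 (Edmonds, 1965).** *A finite family $E$ of vectors contains $t$ disjoint bases of its span if and only if $|E\setminus F|\ge t(\operatorname{rank}E-\operatorname{rank}F)$ for every $F\subseteq E$.*

## 3 Hardness of Learning at Order $2d-3$

We first construct two energies on a constant number of variables that look alike when their signs are suitably reweighted. We then construct a constraint system that supplies one reweighting or the other, according to whether a formula is satisfiable. Finally we combine the two.

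### 3.1 Hiding a coefficient

The following lemma is proved in Appendix A.

**Lemma 3.1.** *For every $K\ge1$ there are an integer $m$ and disjoint nonempty families $\mathcal B_0,\dots,\mathcal B_K$ of $d$-subsets of $[m]$ such that:*

*(a) the indicator vectors of each $\mathcal B_j$ form a basis of the same subspace $V\subseteq\mathbb R^m$;*

*(b) the symmetric difference of any $t$ distinct sets from $\bigcup_j\mathcal B_j$, where $2\le t\le2K+1$, has at least $2d-2$ elements.*

**Lemma 3.2 (Cancellation).** *For every $K\ge1$ there are multilinear polynomials $g_0,g_1$ of degree $d$ in $m$ variables, distributions $\rho_0,\rho_1$ on $\{\pm1\}^m$, and constants $\kappa_0,\kappa_1>0$ with the following properties. We have $\|g_b\|_1\le1$, and $g_0,g_1$ differ exactly in the sign of one nonzero coefficient. For every $S$ with $|S|\le2d-3$,*
$$\kappa_0\,\mathbb E_{\sigma\sim\rho_0}\big[\sigma^Se^{g_0(\lambda\sigma)}\big]\equiv_K\kappa_1\,\mathbb E_{\sigma\sim\rho_1}\big[\sigma^Se^{g_1(\lambda\sigma)}\big].\tag{1}$$

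*Proof.* Take the families of Lemma 3.1. Pick $e_0\in\mathcal B_0$, and let $\mathcal E=\mathcal B_1\cup\dots\cup\mathcal B_K$ and $c=1/(2|\mathcal E|)$. For a rational $a\in(0,1/2]$ to be chosen, set
$$g_b(x)=(-1)^ba\,x^{e_0}+c\sum_{e\in\mathcal E}x^e .$$
Write
$$s_0=\sigma^{e_0},\qquad s_e=\sigma^e,\qquad t_0=\tanh\big(a(\lambda^{e_0}-1)\big),\qquad t_e=\tanh\big(c(\lambda^e-1)\big).$$
For $U\subseteq\mathcal E$, let $s_U=\prod_{e\in U}s_e$ and $t_U=\prod_{e\in U}t_e$.

We first express $t_0$ through the $t_U$. Put $\lambda_i=e^{y_i}$. Let $\mathcal R$ be the algebra generated by the linear forms $\langle v,y\rangle$ with $v\in V$, modulo terms of degree greater than $K$. The expansions of $t_0$ and of each $t_e$ lie in $\mathcal R$, and $t_e=c\langle\mathbf 1_e,y\rangle+O(|y|^2)$.

Let $U$ range over the sets that take one element from each of $\mathcal B_1,\dots,\mathcal B_j$. By Lemma 3.1(a), the leading terms of these $t_U$ span the degree-$j$ part of $\mathcal R$. This holds for each $0\le j\le K$, so the $t_U$ with $|U|\le K$ span $\mathcal R$. Hence there are rationals $h_U$ with
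$$t_0+\sum_{|U|\le K}h_Ut_U\equiv_K0.\tag{2}$$
As $a\to0$, we have $t_0\to0$ in the finite-dimensional space $\mathcal R$, while the $t_U$ stay fixed. So we can choose $a$ and the $h_U$ with $\sum_U|h_U|\le1/2$.

Let $h(\sigma)=\sum_Uh_Us_U$. Define the distributions $\rho_b$ and their normalizing constants $\kappa_b$ by
$$\kappa_b\,\rho_b(\sigma)=2^{-m}\big(1+(-1)^bs_0h(\sigma)\big)e^{-g_b(\sigma)}>0 .$$
For $s=\pm1$ we have $e^{sz}=(1+s\tanh z)\cosh z$. Therefore
$$\kappa_b\,\rho_b(\sigma)e^{g_b(\lambda\sigma)}=2^{-m}C(\lambda)\big(1+(-1)^bs_0h\big)\big(1+(-1)^bs_0t_0\big)\prod_{e\in\mathcal E}(1+s_et_e),$$
where $C(\lambda)$ is a product of hyperbolic cosines that depends on neither $b$ nor $\sigma$. Through degree $K$, the difference of the two sides of (1) is thus
$$2C(\lambda)\ \mathbb E_{\sigma\sim\mathrm{Unif}}\Big[\sigma^Ss_0\Big(t_0+\sum_{|U|\le K}h_Us_U\Big)\sum_{|W|\le K}s_Wt_W\Big].$$

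Expand the product. Each term contains a character $s_0s_Y$ with $Y\subseteq\mathcal E$ and $|Y|\le2K$. If $Y\ne\emptyset$, this character involves at least $2d-2$ variables by Lemma 3.1(b), so it is orthogonal to $\sigma^S$. The terms with $Y=\emptyset$ have total coefficient $t_0+\sum_Uh_Ut_U$, which vanishes through degree $K$ by (2). ∎

### 3.2 Hiding satisfiability

We identify $\mathbb F_2$ with $\{\pm1\}$ in the usual way.

**Lemma 3.3 (Encoding).** *Fix integers $m,r,J$ and distributions $\rho_0,\rho_1$ on $\{\pm1\}^m$ with efficiently computable probabilities. From a 3-CNF formula $\Phi$ on $\ell$ variables, one can construct in polynomial time a system of at most $n$ constraints on $n$ Boolean variables, where $\ell\le n\le\operatorname{poly}(\ell)$.*

*The variables are divided into a set $O$ of $m$ outputs, inner variables and edge variables. Every constraint has at most three variables, and is either a parity or involves only inner variables. The solutions form a disjoint union $\mathcal S_0\cup\mathcal S_1$, and:*

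*(a) $\mathcal S_0$ is nonempty and can be sampled uniformly in polynomial time. If $\Phi$ is unsatisfiable, then $\mathcal S_1=\emptyset$. Otherwise $|\mathcal S_1|\ge2^\ell|\mathcal S_0|$.*

*(b) If $\mathcal S_b\ne\emptyset$, then under $\mathrm{Unif}(\mathcal S_b)$ the law of $\sigma_O$ has full support and is within total variation distance $O(2^{-\ell})$ of $\rho_b$.*

*(c) Each set $T$ of at most $r$ variables has an associated set $O_T$ of at most $r$ outputs with the following property. If $\varphi$ depends only on $\sigma_T$ and on at most $J$ inner variables, then*
$$\mathbb E_{\mathrm{Unif}(\mathcal S_b)}[\varphi\mid\sigma_O]=\psi(\sigma_{O_T})$$
*for a function $\psi$ that does not depend on $b$.*

*Proof.* **The secret.** Round $\rho_b$ so that its probabilities are positive multiples of $2^{-\ell}$. Consider a circuit whose inputs are a bit $b$ and three $\ell$-bit strings: an assignment, a padding and a seed. It uses the seed to generate $m$ bits from the rounded $\rho_b$. It accepts if either $b=0$ and the assignment and padding are zero, or $b=1$ and the assignment satisfies $\Phi$.

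Let $v$ list the inputs and all gate values. The accepting computations are the solutions of a system of multilinear equations of degree at most two in $v$ over $\mathbb F_2$. There are $2^\ell$ with $b=0$. There are $2^{2\ell}$ with $b=1$ for each satisfying assignment.

**Inner variables.** Let $q=2(r+J)+2$. Represent each $v_i$ as the sum of $q$ shares $v_{i,1},\dots,v_{i,q}$. For each pair of shares of different bits, add a variable constrained to equal their product. The shares and the products are the inner variables.

Every equation in $v$ now becomes a parity of at least $q$ inner variables. Add $m$ further parities stating that each output equals the sum of the shares of the corresponding generated bit.

**Edge variables.** Replace each long parity $y_1+\dots+y_t=c$ by its own graph. The nodes are the ordered pairs $(i,j)$ with $i\ne j$ in $[t]$. For each $i$, join the nodes $(i,\cdot)$ in a path. Also join $(i,j)$ to $(j,i)$.

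Give the first node of path $i$ the charge $y_i$, adding $c$ when $i=1$. All other nodes have charge zero. Put a variable on each edge, and require the edges at each node to sum to its charge. These constraints have at most three variables, and there are no more nodes than edges.

The graph is connected. So its constraints are solvable exactly when the long parity holds, and the solutions then form a coset of the cycle space. Every accepting computation therefore has the same number of extensions to a solution, and a uniform extension is easy to sample. Let $\mathcal S_b$ be the set of extensions of computations with bit $b$. This proves (a) and (b).

**Local views.** Let $F$ be a set of at most $r$ edges in one graph. Call a path *broken* if it contains an edge of $F$. At least $t-r\ge r+2$ paths are unbroken, and every two of them are joined by an edge. Hence they lie in a single component after $F$ is deleted.

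Fix the charges and let $F'\subseteq F$. The sum of the variables in $F'$ is uniform unless $F'$ is a cut. If it is a cut, the sum equals the total charge on either side, and one side avoids all unbroken paths. So the joint law of the variables in $F$ depends only on the charges of the at most $|F|$ broken paths.

Different graphs are independent given the inner variables and outputs. Averaging $\varphi$ over the edge variables thus replaces each edge variable in $T$ by at most one output or inner variable. The result is a function of a set $O_T$ of at most $r$ outputs, determined by $T$, and of at most $r+J$ inner variables. These inner variables depend on fewer than $q$ shares. Any such collection of shares is uniform and independent of $v$, hence of $b$ and $\sigma_O$. Averaging over the shares proves (c). ∎

### 3.3 The reduction

Fix $K$ and take $g_b,\rho_b,\kappa_b$ from Lemma 3.2. Apply Lemma 3.3 with $r=2d-3$ and $J=3K$.

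For each constraint $c$, let $P_c$ be the multilinear polynomial that indicates its violation. Let $P=\sum_cP_c$. By Parseval's identity $\|P_c\|_1\le\sqrt8$, so $\|P\|_1\le3n$.

**Definition 3.4 (Hard instances).** Let $\gamma=n^{3D}$ and $U(t)=t^D-\frac D2t^2+\frac D2-1$. For $b\in\{0,1\}$, define
$$F_b(x)=g_b(x_O)-2nP(x),\qquad p_b(x)\propto\exp\Big(F_b(x)-\gamma\sum_{i=1}^nU(x_i)\Big).$$

The potential $U$ is even, with minima at $\pm1$. Since $\|F_b\|_1\le7n^2$, every complex $\lambda$ with $\|\lambda-\mathbf 1\|_\infty\le\delta$ satisfies
$$|F_b(\lambda\sigma)-F_b(\sigma)|\le7n^2d\,\delta(1+\delta)^{d-1}.\tag{3}$$
In particular,
$$|F_b(\lambda\sigma)|\le2\quad\text{if }\sigma\in\mathcal S_0\cup\mathcal S_1\text{ and }\|\lambda-\mathbf 1\|_\infty\le n^{-3}.\tag{4}$$

Let $\eta=n^{-4}$, and let $\nu$ have density proportional to $e^{-\gamma U}$ on $[1-\eta,1+\eta]$. When $\mathcal S_b\neq\emptyset$, let $\pi_b$ be the law obtained by drawing $\sigma_O\sim\rho_b$ and then a uniform element of $\mathcal S_b$ with these outputs. Let $Q_b$ be the law of $\lambda\sigma$ when $(\lambda,\sigma)$ has density proportional to $e^{F_b(\lambda\sigma)}$ with respect to $\nu^n\otimes\pi_b$.

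The next lemma is a routine estimate, proved in Appendix A.

**Lemma 3.5 (Dominant phase).** *Let $b=1$ if $\Phi$ is satisfiable and $b=0$ otherwise. Then $\mathrm{TV}(p_b,Q_b)=O(2^{-\ell})$. Moreover, $\mathbb E_{p_b}|x_i|^j=O(1)$ for each fixed $j$.*

**Lemma 3.6 (The phases look alike).** *Suppose that $\Phi$ is satisfiable and $|T|\le2d-3$. Then the laws of $(\lambda,\sigma_T)$ under $Q_0$ and $Q_1$ have total variation distance $O(n^{-K-1})$.*

*Proof.* For $\tau\in\{\pm1\}^T$, define
$$H_b(\lambda,\tau)=\mathbb E_{\sigma\sim\pi_b}\big[\mathbb 1[\sigma_T=\tau]\,e^{F_b(\lambda\sigma)}\big].$$
Up to normalization, this is the density of $(\lambda,\sigma_T)$ with respect to $\nu^n$ times counting measure.

Let $\sigma$ be a solution. Every $P_c(\lambda\sigma)$ vanishes at $\lambda=\mathbf 1$. If $c$ is a parity on the set $W$, then $P_c(\lambda\sigma)=(1-\lambda^W)/2$, which does not depend on $\sigma$. Otherwise $P_c(\lambda\sigma)$ depends on $\sigma$ through at most three inner variables.

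Only products of at most $K$ such terms contribute to the expansion of $e^{-2nP(\lambda\sigma)}$ through degree $K$. Hence
$$\mathbb 1[\sigma_T=\tau]\,e^{-2nP(\lambda\sigma)}\equiv_K\sum_{|\alpha|\le K}(\lambda-\mathbf 1)^\alpha\varphi_\alpha(\sigma),$$
where each $\varphi_\alpha$ is a sum of functions of $\sigma_T$ and at most $3K$ inner variables. Conditioning on $\sigma_O$ and applying Lemma 3.3(c) gives
$$H_b(\lambda,\tau)\equiv_K\sum_{|\alpha|\le K}(\lambda-\mathbf 1)^\alpha\ \mathbb E_{\sigma_O\sim\rho_b}\big[\psi_\alpha(\sigma_{O_T})\,e^{g_b(\lambda_O\sigma_O)}\big],$$
with $\psi_\alpha$ independent of $b$. Each $\psi_\alpha$ is a combination of characters on at most $2d-3$ outputs. So Lemma 3.2 yields $\kappa_0H_0\equiv_K\kappa_1H_1$.

Now fix $\lambda$ in the support of $\nu^n$, and consider the entire function
$$z\mapsto(\kappa_0H_0-\kappa_1H_1)\big(\mathbf 1+z(\lambda-\mathbf 1),\tau\big).$$
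It has a zero of order at least $K+1$ at the origin. By (4), it is bounded by $e^2(\kappa_0+\kappa_1)$ on $|z|\le n$. The Schwarz lemma shows that its value at $z=1$ is $O(n^{-K-1})$.

There are at most $2^{2d-3}$ values of $\tau$, and $H_b$ has total mass at least $e^{-2}$ by (4). Normalizing proves the lemma. ∎

We can now prove the formal version of Theorem 1.1.

**Theorem 3.7.** *Let $d\ge3$. If $\mathcal P_{n,d,B}$ has an efficient learner of order $2d-3$, then $\mathsf{RP}=\mathsf{NP}$. The same holds if each query also returns $(|x_1|,\dots,|x_n|)$ and the learner is given $f$ up to the sign of one coefficient.*

*Proof.* Suppose that the learner runs in time $(nB/\epsilon)^C$ for an integer $C$. Set $K=C(6D+2)$. Given $\Phi$, form the instances of Definition 3.4.

Rescale by $y=Rx$ with $R=n^3$, so that $\gamma=R^D$. Then $p_b$ becomes $p_{f_b}$, where up to an additive constant
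$$f_b(y)=\tfrac D2R^{D-2}\|y\|_2^2+F_b(y/R).$$
Let $b$ indicate whether $\Phi$ is satisfiable. By Lemma 3.5, $p_{f_b}\in\mathcal P_{n,d,B}$ for $B=n^{3D}$.

The polynomials $f_0$ and $f_1$ differ only in one coefficient, which equals $(-1)^baR^{-d}$ for a constant $a>0$. An estimate with accuracy $\epsilon=n^{-3d-1}$ therefore determines $b$. With these parameters the learner makes at most $n^K$ queries.

Run the learner and answer every query with a rescaled sample from $Q_0$. This takes polynomial time, up to exponentially small error:

- The law $\pi_0$ is within $O(2^{-\ell})$ of $\mathrm{Unif}(\mathcal S_0)$, which we can sample.
- We can sample $\nu$ by rejection from the uniform distribution, with inverse-polynomial acceptance probability.
- We can impose the weight $e^{F_0}$ by rejection, with acceptance probability at least $e^{-4}$ by (4).

If $\Phi$ is unsatisfiable, each answer is within $O(2^{-\ell})$ in total variation of a true answer for $p_{f_0}$, by Lemma 3.5. If $\Phi$ is satisfiable, each answer is within $O(n^{-K-1}+2^{-\ell})$ of a true answer for $p_{f_1}$, by Lemmas 3.5 and 3.6.

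Coupling the answers one at a time, the whole transcript is within $o(1)$ of a true transcript for $p_{f_b}$. So we recover $b$ with probability at least $2/3-o(1)$. ∎

For even $d$, the theorem holds already at accuracy $\epsilon=1$. In that case the base measure places no restriction on the scale. We may take $R$ to be a constant with $aR^{-d}>1$, and $B=n^{3D+1}$.

## 4 Efficiency of Score Matching at Order $2d-2$

In this section we prove Theorem 1.2. The first lemma is a version of the variance lower bound of Pabbaraju et al. We prove it by integration by parts, which also covers even $d$.

**Lemma 4.1.** *Let $p_f\in\mathcal P_{n,d,B}$ and $\Sigma=(\mathbb E\,x^{\alpha+\beta})_{|\alpha|,|\beta|\le d-1}$. Then $\lambda_{\min}(\Sigma)\ge(nB)^{-O(d^2)}$.*

*Proof.* Let $q=\sum_\beta q_\beta x^\beta$ have degree at most $d-1$. Taylor expansion of $\partial^\beta q$ about $x$, evaluated at the origin, gives
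$$q_\beta=\sum_{|\alpha|\le d-1-|\beta|}\frac{(-x)^\alpha\,\partial^{\alpha+\beta}q(x)}{\alpha!\,\beta!}\qquad\text{for every }x.$$
Take expectations and integrate by parts. All integrands are polynomials of degree at most $2dD$ times $p_f$, so they are integrable. We obtain $q_\beta=\mathbb E[q\,\phi_\beta]$, where
$$\phi_\beta=\sum_{|\alpha|\le d-1-|\beta|}\frac{(-\nabla-\nabla\log p_f)^{\alpha+\beta}\,(-x)^\alpha}{\alpha!\,\beta!}.$$
This polynomial has degree at most $(d-1)D$, and $\|\phi_\beta\|_1\le(nB)^{O(d^2)}$. Hölder's inequality and the moment condition give $\mathbb E\,\phi_\beta^2\le(nB)^{O(d^2)}$. By Cauchy–Schwarz, $\sum_\beta q_\beta^2\le(nB)^{O(d^2)}\,\mathbb E\,q^2$. ∎

**Theorem 4.2.** *The coefficients of $f$ can be computed within $\epsilon$, in polynomial time, from estimates with accuracy $\epsilon(nB)^{-O(d^2)}$ of the moments that have degree at most $D+d-2$ and involve at most $2d-2$ variables. In particular, there is an efficient learner of order $2d-2$.*

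*Proof.* For each $i$ and each $|\alpha|\le d-1$, integration by parts gives
$$\mathbb E[x^\alpha\,\partial_if]=\mathbb E\big[Dx_i^{D-1}x^\alpha-\partial_ix^\alpha\big].$$
These are the normal equations of score matching in coordinate $i$. They form a linear system with matrix $\Sigma$ for the coefficients of $\partial_if$, and they involve only the stated moments.

The system has dimension $n^{O(d)}$, and its solution has entries at most $dB$. By Lemma 4.1, entrywise errors of size $\epsilon(nB)^{-O(d^2)}$ change the solution by at most $\epsilon$. The partial derivatives determine $f$. Finally, Chebyshev's inequality and a union bound show that $(nB)^{O(d^2)}/\epsilon^2$ queries estimate all the required moments. ∎

## 5 Hardness for Ising Models

An Ising model has probabilities proportional to $\exp(\sum_{i<j}J_{ij}z_iz_j+\sum_ih_iz_i)$ on the hypercube. Its *width* is $\max_i(|h_i|+\sum_j|J_{ij}|)$. We begin with the analogue of Lemma 3.2.

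**Lemma 5.1.** *Let $r\ge1$, $m=4r$, $\theta_0=-1$ and $\theta_1=1$. There are distributions $\rho_0,\rho_1$ on $\{\pm1\}^m$ and constants $\kappa_0,\kappa_1>0$ such that*
$$\kappa_b\,\mathbb E_{\sigma\sim\rho_b}\big[\sigma^Se^{z(\theta_b+2\sum_j\sigma_j)}\big]$$
*does not depend on $b$, for each $z\in\{\pm1\}$ and $|S|\le r$.*

*Proof.* We look for exchangeable distributions. Let $u$ be the number of positive signs. Given $u$, the mean of $\sigma^S$ is a polynomial in $u$ of degree at most $|S|$. So it suffices to find nonnegative weights $\omega_0,\omega_1$ on $\{0,\dots,m\}$, not both zero, such that
$$\sum_u\omega_b(u)\,u^je^{z(\theta_b+2(2u-m))}$$
is independent of $b$ for $0\le j\le r$ and $z=\pm1$. The equations for $j=0$ then force both weights to be nonzero.

Suppose that no such weights exist. By Gordan's theorem of the alternative, there are polynomials $p,q$ of degree at most $r$ such that $X=p(u)e^{2(2u-m)}$ and $Y=q(u)e^{-2(2u-m)}$ satisfy
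$$e^{-1}X+eY>0>eX+e^{-1}Y\qquad\text{for all }u\in\{0,\dots,m\}.$$
This forces $X<0$ and $e^{-2}<|Y/X|<e^2$. Hence $|q(u)|\ge e^{8r-2}|p(u)|$ for $u\ge3r$, and $|p(u)|\ge e^{8r-2}|q(u)|$ for $u\le r$.

By Newton interpolation, the maximum absolute value of a polynomial of degree at most $r$ on $\{0,\dots,4r\}$ is at most $\sum_j2^j\binom{4r}j=81^r$ times its maximum on the first $r+1$ points. The same holds for the last $r+1$ points. Since $e^{8r-2}>81^r$, we get both $\max|q|>\max|p|$ and $\max|p|>\max|q|$, a contradiction. ∎

A basic solution of this linear system has entries in $\mathbb Q(e)$, so the probabilities can be taken to be efficiently computable.

**Theorem 5.2.** *Fix $k\ge1$. Suppose that a polynomial-time algorithm is given the moments of order at most $k$ of an $n$-spin Ising model of width at most $800k$, each within $n^{-k}$, and estimates all external fields with error less than $1$. Then $\mathsf{RP}=\mathsf{NP}$.*

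*Proof.* Let $K=14k$, $r=3(2K+k)$ and $m=4r=348k$. Apply Lemma 3.3 with $J=0$ to the distributions of Lemma 5.1.

**Quadratic penalties.** Consider a constraint on $j\le3$ variables $v$, with allowed set $\mathcal A\subseteq\{\pm1\}^j$. Add a variable $u_a$ for each $a\in\mathcal A$, and use the penalty
$$2-\sum_{a\in\mathcal A}(1+u_a)\big(\langle a,v\rangle-j+1\big).$$
It is zero when $v\in\mathcal A$ and $u_a=1$ exactly for $a=v$. At all other Boolean points it is at least $2$.

Thus solutions extend uniquely, and each new variable is a function of at most three old ones. Let $N$ be the total number of variables and $P$ the sum of the penalties. Then $P$ is multilinear and quadratic, and $\|P\|_1=O(N)$.

**The model.** Let $L\in\{N^{12},N^{12}+1\}$ be odd. Replace variable $i$ by a block of $L$ spins with average $M_i$. Let $\mu>0.95$ be the positive solution of $\mu=\tanh2\mu$, and write $M_i/\mu=\lambda_i\sigma_i$. Add one more spin $z_0$, and define
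$$p_b\propto\exp\Big(L\sum_iM_i^2+F_b\Big),\qquad F_b=z_0\Big(\theta_b+2\sum_{j\in O}\lambda_j\sigma_j\Big)-2NP(\lambda\sigma).$$
This is an Ising model on $n=NL+1\le N^{14}$ spins. The width is at most $2+o(1)$ at a block spin, and $1+2m/\mu\le800k$ at $z_0$. The field at $z_0$ is $\theta_b$.

**The dominant phase.** Consider a single block with weight $e^{LM^2}$. Up to factors polynomial in $L$, the weight of a value $M$ is $\exp(L(H(\frac{1+M}2)+M^2))$, where $H$ is the binary entropy in nats. The exponent has nondegenerate global maxima exactly at $\pm\mu$. Hence $|\lambda-1|>N^{-4}$ has probability $e^{-\Omega(N^4)}$. Let $\nu$ be the law of $\lambda$ conditioned on the complementary event.

Since $|F_b|=O(N^2)$ everywhere, under $p_b$ all $\lambda_i$ are within $N^{-4}$ of $1$, except with probability $e^{-\Omega(N^4)}$. On this event,
$$F_b=z_0\Big(\theta_b+2\sum_{j\in O}\sigma_j\Big)-2NP(\sigma)+\Delta,\qquad|\Delta|\le1/N,$$
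where $\Delta$ is independent of $b$ and has degree at most two in $\sigma$. So $F_b=O(1)$ on solutions, and non-solutions have total probability $O(2^Ne^{-2N})$.

Define $\pi_b$ as in Section 3.3. Let $Q_b$ have density proportional to $e^{F_b}$ with respect to $\nu^N\otimes\pi_b\otimes\mathrm{Unif}\{\pm1\}$, with each block uniform given its average. If $b$ indicates whether $\Phi$ is satisfiable, then Lemma 3.3(a) and (b) give $\mathrm{TV}(p_b,Q_b)=O(2^{-\ell})$.

**Matching moments.** Suppose that $\Phi$ is satisfiable. Let $G$ be the conditional expectation of a product of at most $k$ spins, given $(\lambda,\sigma,z_0)$. For fixed $\lambda$ and $z_0$, it depends on at most $k$ signs.

Replace $e^\Delta$ by $\sum_{j\le K}\Delta^j/j!$, with error $O(N^{-K-1})$. The product of $G$ and this sum has degree at most $2K+k$ in $\sigma$. On solutions it therefore has degree at most $r$ in the original variables. By Lemma 3.3(c), its conditional expectation given $\sigma_O$ is a polynomial of degree at most $r$ that does not depend on $b$. Lemma 5.1 now gives
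$$\big|\kappa_0\,\mathbb E_{\pi_0}[Ge^{F_0}]-\kappa_1\,\mathbb E_{\pi_1}[Ge^{F_1}]\big|=O(N^{-K-1}).$$
Average over $\lambda$ and $z_0$. The case $G=1$ compares the normalizing constants, which are $\Omega(1)$. So the moments of order at most $k$ of $Q_0$ and $Q_1$ differ by $O(N^{-K-1})=o(n^{-k})$.

**Deciding $\Phi$.** Sample $Q_0$ by rejection and estimate these moments within $n^{-k}/2$. With high probability, the estimates are a valid input for $p_0$ if $\Phi$ is unsatisfiable, and for $p_1$ if it is satisfiable. The sign of the estimated field at $z_0$ tells us which. ∎

The linear relation between order and width cannot be improved, even for this special task. In any model of width $w$,
$$e^{2h_0}=\frac{\mathbb E\big[\mathbb 1[z_0=1]\,e^{-\sum_jJ_{0j}z_j}\big]}{\mathbb E\big[\mathbb 1[z_0=-1]\,e^{\sum_jJ_{0j}z_j}\big]},$$
and both expectations are at least $e^{-O(w)}$. When the couplings are known, truncating the exponentials at degree $O(w)$ recovers $h_0$ to constant accuracy.

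## 6 Conclusion

For polynomial energies of degree $d$, statistics of order $d$ identify the model, but efficient learning begins exactly at order $2d-2$. Score matching attains this threshold. For Ising models, the required order grows linearly with the width.

Our lower bounds are worst-case and concern statistics known to inverse-polynomial accuracy. They do not cover moments given to exponentially high precision. Our hard Ising models have bounded width but unbounded degree, and we have not optimized the constant $800$. It would be interesting to find the exact threshold for Ising models of bounded degree.

## Appendix A: Technical Details for Section 3

*Proof of Lemma 3.1.* We use the standard random construction of hypergraphs of large girth (Erdős and Hajnal, 1966). A cycle of length $j\ge2$ consists of distinct vertices $v_1,\dots,v_j$ and distinct edges $e_i\supseteq\{v_i,v_{i+1}\}$, with indices taken modulo $j$.

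Let $A=(K+2)\,d!$, and include each $d$-subset of $[m]$ independently with probability $Am^{1-d}$. The expected number of edges is $(K+2-o(1))m$. The expected number of cycles of length $j$ is at most $m^j(m^{d-2}Am^{1-d})^j=A^j$. Delete one edge from each cycle of length at most $2K+1$. For large $m$, some outcome leaves at least $(K+1)m$ edges.

Consider $t$ remaining edges, with $2\le t\le2K+1$, and suppose that they cover $v$ vertices. Their incidence graph is a forest with $t+v$ nodes and $td$ edges, so $v\ge t(d-1)+1$. The number of vertices covered exactly once is therefore at least
$$2v-td\ge t(d-2)+2\ge2d-2 .$$
This proves (b).

For (a), identify edges with their indicator vectors. Let $E$ be a minimal nonempty subfamily with $|E|\ge(K+1)\operatorname{rank}E$. One exists because the rank is at most $m$. Every proper subfamily $F$ of $E$ has $|F|\le(K+1)\operatorname{rank}F$. Hence $|E\setminus F|\ge(K+1)(\operatorname{rank}E-\operatorname{rank}F)$, and Theorem 2.2 gives $K+1$ disjoint bases of the span of $E$. ∎

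*Proof of Lemma 3.5.* We have the factorization
$$U(t)=(t^2-1)^2\sum_{j=0}^{D/2-2}\big(\tfrac D2-1-j\big)t^{2j}.$$
Thus $U(t)\ge(t-1)^2\max(1,t)^{D-2}$ for $t\ge0$, and $U(t)=O((t-1)^2)$ on $[0,2]$. Write $W(\lambda)=\sum_iU(\lambda_i)$ and $\delta=\|\lambda-\mathbf 1\|_\infty$. Then
$$W\ge\delta^2\qquad\text{and}\qquad W\ge2^{-D}\delta^2(1+\delta)^{d-2}.$$

Let $Z$ be the normalizing constant of $p_b$. Integrate over $\delta\le\gamma^{-1/2}$ in the orthant of one solution. By (4), this gives $Z\ge e^{-O(n)}\gamma^{-n/2}$.

Suppose that $\delta>\eta$. Then $(1+\delta)/\delta\le2n^4$, so (3) gives
$$F_b(\lambda\sigma)\le1+O(n^6)\,W\le1+\gamma W/2 .$$
Also $\gamma W\ge\gamma\eta^2\ge n^4$. The unnormalized mass of this region is therefore at most
$$2^n\,e^{1-n^4/4}\Big(\int_0^\infty e^{-\gamma(t-1)^2/4}\,dt\Big)^n\le e^{O(n)-n^4/4}\,\gamma^{-n/2}.$$
So the region has probability $e^{-\Omega(n^4)}$. Inserting a factor $\lambda_i^j$ changes this bound only by a constant, which proves the claim about moments.

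Now suppose that $\delta\le\eta$. If $\sigma$ is not a solution, then $P(\sigma)\ge1$, and (3) gives $F_b(\lambda\sigma)\le2-2n$. By (4), the non-solutions in this region have total probability at most $2^ne^{4-2n}=O(2^{-\ell})$.

If $\Phi$ is unsatisfiable, every solution lies in $\mathcal S_0$. If it is satisfiable, then by (4) and Lemma 3.3(a), the solutions in $\mathcal S_0$ contribute probability at most $e^42^{-\ell}$.

In both cases, $p_b$ is within $O(2^{-\ell})$ of the law with density proportional to $e^{F_b}$ with respect to $\nu^n\otimes\mathrm{Unif}(\mathcal S_b)$. This weight lies in $[e^{-2},e^2]$, and $\mathrm{TV}(\mathrm{Unif}(\mathcal S_b),\pi_b)=O(2^{-\ell})$ by Lemma 3.3(b). Replacing $\mathrm{Unif}(\mathcal S_b)$ by $\pi_b$ therefore changes the law by $O(2^{-\ell})$, and the result is $Q_b$. ∎
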